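\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\bm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathcal{H}}
\allowdisplaybreaks

\begin{document}

\title{Colored Brownian Stacks with a Shared Server:\\ Stationary Law and a Variance Threshold for Resource Pooling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $k$ Brownian workload stacks that share a server. Work is colored by its arrival time, and at Poisson epochs the shared server removes a random amount of the newest work in the system. For Markov-modulated inputs, a backward recursion expresses the joint stationary law through the running minima of a killed Markov additive process, and every marginal is matrix-exponential. For unmodulated inputs and batches of finite variance, we prove a phase transition governed by variances alone. Let $\sigma_1,\dots,\sigma_k$ be the volatilities of the stacks, $\sigma_*$ their sum, and $\sigma^2$ the variance rate of the total net input, shared server included. As the spare capacity $\delta$ vanishes, the least mean workload over all splits of the input is asymptotic to $\max(\sigma,\sigma_*)^2/(2\delta)$. If $\sigma<\sigma_*$, no split achieves complete resource pooling. If $\sigma>\sigma_*$, a nonempty open set of splits achieves it: there the stability region reaches the total capacity, and the scaled stationary workloads collapse onto a ray. For two stacks, the stability region touches the capacity line at a single point exactly when $\sigma\le\sigma_*$.
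\end{abstract}

\section{Introduction}
\label{sec:intro}

A preemptive workload stack keeps unfinished work in order of arrival and attends to the newest item first. Such stacks seldom operate alone. Several processors may share an accelerator that takes the most recent tasks. A warehouse may hold several products, each with its own demand, and also supply bulk customers who take whatever is freshest. In both cases a shared resource couples the stacks without looking at how much they hold. A basic question is whether it still makes them behave like one queue served at the combined rate. This property is known as complete resource pooling \citep{HarrisonLopez1999}, and it is usually obtained from policies that react to queue lengths \citep{BellWilliams2001}.

For a single stack there is a matrix-analytic theory. \citet{VanHoudt2026} used colors to record the order of the layers in a Markov-modulated fluid queue. \citet{BMP2026} gave a version with Markov-modulated Brownian motion (MMBM), in which a backward recursion over colors yields a product-form stationary law. They proposed the study of interacting stacks, such as stacks sharing a resource, and identified the difficulty of multivariate MMBM as the obstacle.

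The closest results on interacting stacks come from the theory of random planar maps. \citet{Sheffield2016} considered a discrete last-in, first-out inventory with two products, in which a fraction of the customers take the freshest item. He proved that the two inventories move together on the diffusive scale exactly when this fraction is at least $1/2$, and \citet{MaoZhou2016} found the threshold $1-1/k$ for $k$ products. These theorems concern unit orders, exchangeable products and exactly critical load. For two products, the equivalent loop model can also be studied away from symmetry through its exact functional equations \citep{BBG2012,BerestyckiDaSilva2025}. These works do not treat Brownian workloads or general batch sizes, and with three or more stacks they do not treat unequal parameters. For a service system the last point is central, since pooling is of little use if it requires exactly tuned inputs.

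The present paper analyzes any number of Brownian stacks with a shared batch server that takes the newest work first. The color of a piece of work is its arrival time. Unlike in \citet{BMP2026}, there are no launch heights, and colors affect the dynamics only through the shared server. Our first result is a backward recursion for the joint stationary law, valid under Markov modulation. Each marginal is matrix-exponential, of order equal to the number of phases, whatever the number of stacks and the batch-size law.

Our main contribution concerns unmodulated inputs and batches with a finite second moment. Let $\sigma_i$ be the volatility of stack $i$, and let $\sigma_0^2$ be the variance rate of the shared server's capacity. We show that pooling holds on an open set of input rates if
\begin{equation}
\label{eq:threshold}
\sigma_0^2+\sigma_1^2+\dots+\sigma_k^2>(\sigma_1+\dots+\sigma_k)^2,
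\end{equation}
and at no input rates if the reverse strict inequality holds. It is therefore the variability of the shared server, and not its mean capacity, that decides whether the stacks pool. The proof uses neither symmetry nor an exact solution. It combines moment inequalities for the recursion with a topological covering argument.

Section~\ref{sec:background} collects background and Section~\ref{sec:model} constructs the model. Section~\ref{sec:analysis} develops the recursion and states the stationary and pooling theorems. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes. The pooling theorems are proved in Appendix~\ref{app:proofs}.

\section{Background}
\label{sec:background}

This section recalls two standard facts about regulated processes, and the censoring ideas on which our recursion is built. We write $\e$ for a column vector of ones, $\e_j$ for a standard basis vector, and $|\bm x|=\sum_i x_i$ for $\bm x\in\R_+^k$.

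\subsection{Regulated Processes and First Passage}

Let $x$ be a right-continuous path with left limits. If it is started from zero at time $s$ and kept nonnegative by the minimal regulator $L$, its value at time $t$ is
\begin{equation}
\label{eq:loynes}
x(t)-x(s)+L(t)=\sup_{s\le r\le t}\big(x(t)-x(r)\big).
\end{equation}
The regulated path started from $w\ge0$ exceeds this by $(w-L(t))^+$, and its regulator is $(L(t)-w)^+$.

Next, consider an MMBM with diagonal drift matrix $-\bm\Delta_m$, positive diagonal volatility matrix $\bm\Delta_\sigma$ and phase subintensity matrix $\bm T'$. Add upward jumps, with accompanying phase changes, at matrix rate $\bm\Lambda(\dd g)$. Any deficit in the row sums of $\bm T'+\bm\Lambda(\R_+)$ is a killing rate. The phase-resolved probability of descending by $y$ before killing is $e^{\bm Uy}$, where the subintensity matrix $\bm U$ satisfies
\begin{equation}
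\label{eq:first-passage}
\tfrac12\bm\Delta_\sigma^2\bm U^2-\bm\Delta_m\bm U+\bm T'+\int\bm\Lambda(\dd g)\,e^{\bm Ug}=\bm0;
\end{equation}
see \citet{DAuria2010}. With one phase, the process is a L\'evy process $R$ with convex exponent $\psi(\theta)=\log\E e^{-\theta R(1)}$, killed at some rate $\kappa$. If $\kappa>0$ or $\E R(1)>0$, then $-\inf R$ is exponential, and its rate is the positive root of $\psi(\theta)=\kappa$ \citep[Ch.~3]{Kyprianou2014}.

\subsection{Censoring in Colored Stacks and Inventories}

In a single colored stack, older work is frozen during an excursion into higher colors. The excursion can be deleted and replaced by its effect on the phase, which gives the return matrices of \citet{VanHoudt2026} and \citet{BMP2026}.

With several stacks, older work in one stack may be served while newer work waits in another. In the discrete inventory model this is handled by reading time backward and deleting each interval between a flexible order and the item it takes. The resulting reduced walk originates in \citet{Sheffield2016}. For two products, the independence of its coordinates in continuous time was exploited by \citet{BLR2017}. Section~\ref{sec:recursion} adapts this construction to Brownian inputs, batches and phases.

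\section{Colored Brownian Stacks with a Shared Server}
\label{sec:model}

Fix $k\ge2$. Let $J=(J(t))_{t\in\R}$ be a stationary irreducible Markov chain on a set $E$ of $p$ phases, and let $\widehat{\bm T}$ be the intensity matrix of its time reversal. The input to stack $i$, net of its own dedicated service, is the MMBM
\[
\dd X_i(t)=m_i(J(t))\,\dd t+\sigma_i(J(t))\,\dd B_i(t),\qquad i=1,\dots,k,
\]
where all $\sigma_i(j)>0$ and the $B_i$ are standard Brownian motions. The shared server offers batches at the epochs of a Poisson process of rate $\nu>0$. Their sizes are independent copies of a positive random variable $Y$. The chain, the Brownian motions and the batches are mutually independent.

Every server takes the newest available work first, so work is never affected by older work. The amount in stack $i$ at time $t$ with color later than $s$ is thus the workload $W_i(s,t)$ of a system started empty at time $s$. We construct the vectors $\bm W(s,t)$, $s\le t$, simultaneously. Set $\bm W(s,s)=\bm0$. Between batches, $W_i(s,\cdot)$ follows $X_i$ and is regulated at zero. A batch of size $Y$ at time $t$ has \emph{cut}
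\[
\phi(t)=\sup\{s<t:|\bm W(s,t-)|\ge Y\},\qquad\sup\emptyset=-\infty,
\]
and it removes all work with color later than the cut:
\begin{equation}
\label{eq:batch}
\bm W(s,t)=\bm W(s,t-)-\bm W(s\vee\phi(t),t-).
\end{equation}
By induction over the batches in any bounded interval, $s\mapsto\bm W(s,t)$ is continuous and coordinatewise nonincreasing, and $\bm W(s,t)$ depends only on the input in $(s,t]$. A batch therefore removes exactly $Y$ units, or empties the system if less is present. When the cut is finite, \eqref{eq:batch} can be written as
\begin{equation}
\label{eq:batch2}
W_i(s,t)=\big(W_i(s,t-)-W_i(\phi(t),t-)\big)^+ .
\end{equation}

The monotone curve traced by $s\mapsto\bm W(s,t)$ records how the contents of the stacks interleave, from newest to oldest. We call it the \emph{color profile}. The workload $\bm W(0,t)$ has the law of $\bm W(-t,0)$, which increases with $t$ to a limit $\bm W$. The system is \emph{stable} if $\bm W$ is almost surely finite, and $\bm W$ is then its stationary workload.

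We shall also use a random horizon. For $\eps>0$, let $e_\eps$ be an independent exponential time of rate $\eps$, and put $\bm W^\eps=\bm W(-e_\eps,0)$. We set $e_0=\infty$ and $\bm W^0=\bm W$.

\section{Backward Recursion and Stationary Distribution}
\label{sec:analysis}

This section summarizes each batch by its effect on older work. That effect is encoded in a return kernel, which determines the stationary law. We then turn to heavy traffic.

\subsection{Backward recursion for the return kernel}
\label{sec:recursion}

Consider a batch at time $t$ with finite cut $\phi=\phi(t)$. We call $[\phi,t]$ its \emph{block}. Let $G_i$ be the regulator accumulated by $W_i(\phi,\cdot)$ during the block. This is the dedicated service that the block leaves over for older work.

\begin{lemma}
\label{lem:block}
Every batch in $(\phi,t)$ has its cut in $(\phi,t)$. Moreover, $\bm W(s,t)=\bm0$ for $s\in[\phi,t]$. For $s\le\phi$,
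\[
W_i(s,t)=\big(W_i(s,\phi)-G_i\big)^+,
\]
and the regulator of $W_i(s,\cdot)$ grows by $(G_i-W_i(s,\phi))^+$ during the block.
\end{lemma}

\begin{proof}
Suppose that a batch at $t'\in(\phi,t)$ had its cut at or before $\phi$. Then $\bm W(\phi,t')=\bm0$, so the systems started at $\phi$ and at $t'$ would agree from $t'$ on. This gives $|\bm W(t',t-)|=Y$, contradicting the definition of $\phi$. Hence, for $s\le\phi$, each batch in $(\phi,t]$ removes the same vector from $\bm W(s,\cdot)$ and $\bm W(\phi,\cdot)$. Both are regulated versions of one path, and the claims follow from \eqref{eq:batch} and the remark after \eqref{eq:loynes}.
\end{proof}

A block thus acts on older work as a downward jump $\bm G$ of the input. Fix $\eps\ge0$, place a batch at time $0$, and let $D=-\phi(0)$. The \emph{return kernel} is the matrix-valued measure on $\R_+^k$ given by
\begin{equation}
\label{eq:kernel}
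\bm\Lambda(\dd\bm g)_{jl}=\nu\,\E\big[e^{-\eps D};\ D<\infty,\ \bm G\in\dd\bm g,\ J(-D)=l\ \big|\ J(0)=j\big].
\end{equation}

To any kernel $\bm\Lambda'$ with $\bm\Lambda'(\R_+^k)\e\le\nu\e$ we associate a \emph{censored process} $(\bm R,\widehat J)$, with $\bm R(0)=\bm0$. Its phase moves with intensity matrix $\widehat{\bm T}$. In phase $j$, the coordinates $R_i$ are independent Brownian motions with drifts $-m_i(j)$ and volatilities $\sigma_i(j)$. In addition, at rate $\bm\Lambda'(\dd\bm g)_{jl}$ the position jumps by $\bm g$ and the phase becomes $l$. The process is killed at rate $\eps+\nu-(\bm\Lambda'(\R_+^k)\e)_j$, at a time $\zeta\le\infty$. With $Y$ an independent batch size, define
\[
A_i(r)=-\inf_{u\le r}R_i(u),\qquad\bm Q=\bm R+\bm A,\qquad\tau=\inf\{r:|\bm A(r)|=Y\},
\]
and
\[
\mathcal F(\bm\Lambda')(\dd\bm g)_{jl}=\nu\,\Prob\big(\tau<\zeta,\ \bm Q(\tau)\in\dd\bm g,\ \widehat J(\tau)=l\ \big|\ \widehat J(0)=j\big).
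\]

\begin{proposition}
\label{prop:censoring}
Fix $\eps\ge0$, and take the censored process with the kernel \eqref{eq:kernel}.
\begin{enumerate}[label=(\roman*)]
\item Given $J(0)=\widehat J(0)$, the color profile $\{\bm W(s,0):-e_\eps<s\le0\}$ has the law of the curve traced by $\bm A$ up to time $\zeta$. In particular, $\bm W^\eps$ has the law of $\bm A(\zeta)$.
\item The kernel satisfies $\bm\Lambda=\mathcal F(\bm\Lambda)$, and the iterates $\bm\Lambda_0=\bm0$, $\bm\Lambda_{n+1}=\mathcal F(\bm\Lambda_n)$ increase to $\bm\Lambda$ in total variation.
\item The kernel is carried by the boundary $\{\bm g:\min_ig_i=0\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Read the input backward from time $0$. On meeting a batch whose cut is later than $-e_\eps$, delete its block and continue from the cut. Stop on meeting any other batch, or on reaching $-e_\eps$. In both cases the system started at $-e_\eps$ is empty at the point where we stop.

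Since $\bm W(s,t-)$ depends only on the input in $(s,t)$, each cut is a stopping time for the backward input. By the strong Markov property and the lack of memory of $e_\eps$, the negative of the retained input, with a jump $\bm G$ for each deleted block, is the censored process. If a retained time $s$ corresponds to censored time $r$, then Lemma~\ref{lem:block} and \eqref{eq:loynes} give $\bm W(s,0)=\bm A(r)$. They also show that the regulator of $\bm W(s,\cdot)$ up to time $0$ is $\bm Q(r)$. As $\bm W(\cdot,0)$ is constant on each deleted block, (i) follows.

The cut of a batch at time $0$ corresponds to censored time $\tau$, so $\bm\Lambda=\mathcal F(\bm\Lambda)$. Here $\tau$ is almost surely not a jump time of $\bm R$, because $\bm A$ is continuous and $\tau$ is therefore predictable. At time $\tau$ some coordinate is at its running minimum, which proves (iii).

Finally, give a block depth $1$ if it contains no other block, and otherwise one more than the largest depth of a block inside it. Repeat the argument, now also stopping at blocks of depth greater than $n$. By induction, $\bm\Lambda_n$ is the part of \eqref{eq:kernel} due to blocks of depth at most $n$. Every block contains finitely many batches, so (ii) follows.
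\end{proof}

\subsection{Stationary distribution}

Let $\bm\Delta_m^{(i)}$ and $\bm\Delta_\sigma^{(i)}$ be the diagonal drift and volatility matrices of stack $i$.

\begin{theorem}[Stationary representation]
\label{thm:stationary}
Take $\eps=0$. The system is stable if and only if $\bm\Lambda(\R_+^k)\e\ne\nu\e$. In that case $\bm W$ has the law of $\bm A(\zeta)$, and
\[
\Prob(W_i>y\mid J(0)=j)=\e_j^\top e^{\bm U_iy}\e,\qquad y>0,
\]
where the $p\times p$ first-passage exponent $\bm U_i$ of $R_i$ satisfies
\[
\tfrac12\big(\bm\Delta_\sigma^{(i)}\big)^2\bm U_i^2-\bm\Delta_m^{(i)}\bm U_i+\widehat{\bm T}-\nu\bm I+\int\bm\Lambda(\dd\bm g)\,e^{\bm U_ig_i}=\bm0.
\]
If also $p=1$ and $k=2$, the unkilled processes $R_1$ and $R_2$ are independent. With $\kappa=\nu-\Lambda(\R_+^2)$, the joint law is then
\[
\Prob(W_1\in\dd y_1,W_2\in\dd y_2)=\int_0^\infty\kappa e^{-\kappa r}\,\Prob(A_1(r)\in\dd y_1)\,\Prob(A_2(r)\in\dd y_2)\,\dd r.
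\]
\end{theorem}

\begin{proof}
If $\bm\Lambda(\R_+^k)\e\ne\nu\e$, some phase has a positive killing rate. By irreducibility $\zeta<\infty$, so $\bm W$ is finite. Conversely, suppose the system is stable. With positive probability the Brownian inputs on $[-1,0]$ clear all work present at time $-1$ and leave an arbitrarily small amount. Hence $\Prob(|\bm W|<Y)>0$, so $\Prob(D=\infty)>0$. The marginal laws follow from Proposition~\ref{prop:censoring}(i) and \eqref{eq:first-passage}. For $p=1$ and $k=2$, part (iii) shows that the coordinates of the L\'evy process $\bm R$ never jump together. Their Brownian parts are independent, so the coordinates are independent.
\end{proof}

\subsection{Resource pooling in heavy traffic}

The remaining results require the following assumption.

\begin{assumption}[One phase and finite batch variance]
\label{assump:main}
We have $p=1$ and $\E Y^2<\infty$.
\end{assumption}

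We fix the volatilities, the rate $\nu$ and the law of $Y$, and vary the drift vector $\bm m\in\R^k$. Put
\[
c=\nu\E Y,\qquad\sigma_0^2=\nu\E Y^2,\qquad\sigma^2=\sigma_0^2+\sum_{i=1}^k\sigma_i^2,\qquad\sigma_*=\sum_{i=1}^k\sigma_i .
\]
The \emph{spare capacity} is $\delta=c-\sum_im_i$, and the \emph{capacity hyperplane} is $\HH=\{\bm m:\delta=0\}$. Condition \eqref{eq:threshold} reads $\sigma>\sigma_*$.

The benchmark is the pooled queue $\widehat W$, obtained by regulating $\sum_iX_i$ minus the cumulative batch sizes. Minimality of the regulator gives $|\bm W^\eps|\ge\widehat W^\eps$. In particular, the system is unstable when $\delta\le0$. If $\eps>0$ or $\delta>0$, then $\widehat W^\eps$ is exponential, and its rate $\widehat\Phi$ is the positive root of
\begin{equation}
\label{eq:pooled}
\chi(\theta)-\delta\theta=\eps,\qquad
\chi(\theta)=\tfrac12\theta^2\sum_{i=1}^k\sigma_i^2+\nu\E\big(e^{-\theta Y}-1+\theta Y\big).
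\end{equation}
Since $\chi(\theta)\sim\sigma^2\theta^2/2$ as $\theta\downarrow0$, the stationary pooled workload has mean asymptotic to $\sigma^2/(2\delta)$. We say that \emph{complete resource pooling} holds along a family of stable systems with $\delta\downarrow0$ if $2\delta\,\E|\bm W|\to\sigma^2$. We write $v=\nu\E(Y-|\bm W|)^+$ for the rate at which shared capacity goes unused.

\begin{theorem}[Variance threshold for pooling]
\label{thm:pooling}
Suppose that Assumption~\ref{assump:main} holds.
\begin{enumerate}[label=(\roman*)]
\item For every stable $\bm m$,
\begin{equation}
\label{eq:conservation}
\sum_{i=1}^k\frac{\sigma_i^2}{2\,\E W_i}=\delta-v,
\qquad\text{and}\qquad\E|\bm W|\ge\frac{\sigma_*^2}{2\delta}.
\end{equation}
Thus complete resource pooling is impossible if $\sigma<\sigma_*$.
\item If $\sigma\le\sigma_*$, then $v/\delta\to0$ as $\delta\downarrow0$, uniformly over stable $\bm m$.
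\item If $\sigma>\sigma_*$, there is a nonempty relatively open set $\mathcal O\subset\HH$ with the following properties. Each $\bm m^*\in\mathcal O$ has a neighborhood in $\R^k$ in which the system is stable if and only if $\delta>0$. As $\bm m\to\bm m^*$ with $\delta>0$,
\[
\delta\bm W\ \longrightarrow\ \tfrac12\sigma^2\,\mathcal E\,\bm f
\]
in distribution, with convergence of means. Here $\mathcal E$ is a standard exponential variable, and $\bm f=\bm f(\bm m^*)$ is a deterministic probability vector with $f_i\ge\sigma_i/\sigma$.
\item In all cases,
\[
\lim_{\delta\downarrow0}\ 2\delta\,\inf\Big\{\E|\bm W|:\textstyle\sum_im_i=c-\delta\Big\}=\max(\sigma,\sigma_*)^2.
\]
\end{enumerate}
\end{theorem}

For two stacks, the same threshold determines the shape of the stability region at full load, including the borderline case.

\begin{theorem}[Two stacks]
\label{thm:two}
Suppose that Assumption~\ref{assump:main} holds and $k=2$. The closure of the stability region meets $\HH$ in exactly one point if $\sigma_0^2\le2\sigma_1\sigma_2$. It contains a nondegenerate segment of $\HH$ if $\sigma_0^2>2\sigma_1\sigma_2$.
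\end{theorem}

The transition is also visible at critical load. On $\HH$ every cut is finite, and the shared server removes work from stack $i$ at the long-run rate $\nu\E W_i(\phi(0),0-)$. Call $\bm m\in\HH$ \emph{balanced} if this rate equals $m_i$ for every $i$. We shall see that balanced points exist, and that every limit in $\HH$ of stable points is balanced.

\begin{proposition}
\label{prop:critical}
Suppose that Assumption~\ref{assump:main} holds and $\bm m$ is balanced. Then $W_i(0,t)/\sqrt t$ converges in distribution to $\varsigma_i|\mathcal N|$ as $t\to\infty$, where $\mathcal N$ is standard normal. The constants satisfy $\varsigma_i\ge\sigma_i$ and $\sum_i\varsigma_i=\max(\sigma,\sigma_*)$.
\end{proposition}

\begin{proof}[Outline of the proofs]
Dynkin's formula and the equation $\Lambda=\mathcal F(\Lambda)$ give two factorization identities. These imply \eqref{eq:conservation}. They also show that, at a balanced point, $\bm R$ has strictly negative drift exactly when $\sigma>\sigma_*$. The main difficulty is to preserve that drift when $\bm m$ is perturbed, since the first moment of $\Lambda$ need not be continuous in $\bm m$. We prove that, near each point of $\HH$, at least one coordinate of $\Lambda$ has a bounded second moment and keeps its negative drift. The Knaster--Kuratowski--Mazurkiewicz lemma then gives a point near which this holds for all coordinates. Complete proofs are in Appendix~\ref{app:proofs}.
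\end{proof}

\section{Computational Considerations and Examples}
\label{sec:examples}

The recursion of Proposition~\ref{prop:censoring} acts on measures and need not terminate, but it gives monotone approximations. The censored process with kernel $\bm\Lambda_n$ is the true one, killed in addition at the first block of depth greater than $n$. Its terminal value $\bm A(\zeta)$ is therefore a stochastic lower bound for $\bm W$, and these bounds increase to $\bm W$ in distribution. The pooling threshold requires no iteration, as the following examples under Assumption~\ref{assump:main} show.

\begin{example}[Batch-size families]
Let $Y$ have mean $h$ and squared coefficient of variation $\gamma$. Condition \eqref{eq:threshold} becomes
\[
c\,h\,(1+\gamma)>2\sum_{1\le i<j\le k}\sigma_i\sigma_j .
\]
Here $\gamma=0$ for deterministic batches and $\gamma=1/\alpha$ for gamma batches of shape $\alpha$. Heavy-tailed laws with finite variance are covered as well. A shared server of any capacity $c>0$ thus pools the stacks on an open set of inputs, provided that it works in large enough batches.
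\end{example}

\begin{example}[Exchangeable stacks]
Let $\sigma_i=\sigma_1$ and $m_i=(c-\delta)/k$ for all $i\ge1$. The system is stable for every $\delta>0$, and
\[
\lim_{\delta\downarrow0}2\delta\,\E|\bm W|=\max\big(\sigma_0^2+k\sigma_1^2,\ k^2\sigma_1^2\big).
\]
Indeed, by symmetry this $\bm m$ is a fixed point of the map in the proof of Theorem~\ref{thm:pooling}(iv). This gives stability, and the limit when $\sigma\le\sigma_*$. When $\sigma>\sigma_*$, Lemma~\ref{lem:regular} and symmetry put the symmetric point of $\HH$ in $\mathcal O$. The threshold $\sigma_0^2=k(k-1)\sigma_1^2$ is the Brownian counterpart of those of \citet{Sheffield2016} and \citet{MaoZhou2016}. Above it, pooling persists for all sufficiently small imbalances of the inputs.
\end{example}

\section{Concluding Remarks}
\label{sec:conclusion}

Censoring remains effective for interacting Brownian stacks when the shared resource respects the order of the colors. A batch is summarized by the dedicated service that it leaves for older work, and the stationary workloads are running minima of the resulting process. Without modulation, this leads to a pooling criterion involving only second moments. There is an analogy with parking on critical trees, where the transition also depends only on two moments \citep{CurienHenard2022}. Here the nested blocks form the tree, and unused service flows toward its root.

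Two questions remain open. First, our description of $\mathcal O$ is not explicit, and for $k\ge3$ we have not excluded a flat face of the stability region in $\HH$ when $\sigma\le\sigma_*$. Second, Theorem~\ref{thm:stationary} allows Markov modulation but the pooling theorems do not. We do not know whether a threshold in terms of the primitive parameters exists under modulation, or with positive launch heights.

\appendix
\section{Proofs of the Pooling Theorems}
\label{app:proofs}

Assumption~\ref{assump:main} is in force throughout. All objects depend on $(\bm m,\eps)$. For a measure $\mu$, we write $\mu(h)$ for the integral of $h$, $\mu(h;S)$ for its integral over $S$, and $|\mu|$ for the total mass.

\subsection{Continuity and balance identities}

The censored process is a L\'evy process killed at rate $\kappa=\eps+\nu-|\Lambda|$. The exponents of $R_i$ and of $\sum_iR_i$ are
\begin{align*}
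\psi_i(\theta)&=\tfrac12\sigma_i^2\theta^2+m_i\theta-\Lambda(1-e^{-\theta g_i}),\\
\psi_+(\theta)&=\tfrac12\theta^2\textstyle\sum_{i=1}^k\sigma_i^2+(c-\delta)\theta-\Lambda(1-e^{-\theta|\bm g|}).
\end{align*}
Put $b_i=m_i-\Lambda(g_i)\in[-\infty,m_i]$ and $b_+=\sum_ib_i$. By convexity, $\psi_i(\theta)/\theta$ decreases to $b_i$ as $\theta\downarrow0$, and $\psi_+(\theta)/\theta$ decreases to $b_+$. When $\kappa>0$, the variable $W_i^\eps$ is exponential with rate $\Phi_i$, where $\psi_i(\Phi_i)=\kappa$. Define
\[
a_i=\nu\E A_i(\tau\wedge\zeta),\qquad d_i=m_i-a_i,\qquad v=c-\sum_ia_i=\nu\E(Y-|\bm W^\eps|)^+ .
\]
Thus $a_i/\nu$ is the mean amount that a batch removes from $W_i^\eps$, and
\begin{equation}
\label{eq:basic}
\sum_id_i=v-\delta,\qquad\kappa=\eps+\nu\Prob(Y>|\bm W^\eps|).
\end{equation}
For fixed $\bm m$, the quantities $\Lambda$, $a_i$ and $\E W_i^\eps$ increase to their values at $\eps=0$ as $\eps\downarrow0$, while $v$ decreases to its value there. At $\eps=0$, the system is unstable exactly when $\kappa=0$, and then $v=0$. This applies on $\HH$, where balanced means $\bm d=\bm0$. Since $\E(y-W_i^\eps)^+\le\Phi_iy^2/2$, we have, for $\kappa>0$ and every $r\ge0$,
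\begin{equation}
\label{eq:v-bound}
v\le r\kappa+\tfrac12\nu\,\Phi_i\,\E[Y^2;Y>r].
\end{equation}
Finally, define an occupation measure in the variables $(\bm q,y)$ by
\[
\Gamma(h)=\nu\E\int_0^{\tau\wedge\zeta}h\big(\bm Q(r),\,Y-|\bm A(r)|\big)\,\dd r .
\]

\begin{lemma}
\label{lem:continuity}
At every $(\bm m,\eps)$ with $\eps>0$ or $\kappa=0$, the measure $\Lambda$ is continuous in total variation, the numbers $\kappa,a_i,d_i,v$ are continuous, and $\Gamma(h)$ is lower semicontinuous for each measurable $h\ge0$. On $\{\eps>0\}$, all moments of $\Lambda$ are finite and $b_i$ is continuous. Moreover, $|\Gamma|\le1$ for all parameters.
\end{lemma}

\begin{proof}
By the Cameron--Martin formula, the law of the input on $[-t,0]$, together with $e_\eps\wedge t$, is continuous in total variation. On $\{D\wedge e_\eps<t\}$ these data and $Y$ determine whether $D<e_\eps$, the value of $\bm G$ in that case, and the amounts removed, which are bounded by $Y$. At the parameter in question, $D\wedge e_\eps$ is almost surely finite. Letting $t\to\infty$ proves continuity of $\Lambda$ and $a_i$, and hence of $\kappa$, $d_i$ and $v$. The law of the killed process $\bm R$ on a bounded interval is then also continuous in total variation. Truncating $h$ and time gives lower semicontinuity of $\Gamma(h)$.

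On $\{D\le t\}$, the variable $G_i$ is at most the oscillation of $X_i$ on $[-t,0]$, multiplied by one plus the number of batches there. Every moment of this bound grows polynomially in $t$, locally uniformly in $\bm m$. The factor $e^{-\eps D}$ in \eqref{eq:kernel} therefore makes all moments of $\Lambda$ locally bounded on $\{\eps>0\}$. Continuity of $b_i$ follows by uniform integrability.

If $\kappa>0$, then $\kappa|\Gamma|=\nu\Prob(\zeta<\tau)=\kappa-\eps$, so $|\Gamma|\le1$. If $\kappa=0$, let $\eps\downarrow0$ and use lower semicontinuity.
\end{proof}

The pair $(\bm Q,Y-|\bm A|)$ has generator
\[
\mathcal Lh=\sum_{j=1}^k\big(\tfrac12\sigma_j^2\partial_j^2h-m_j\partial_jh\big)+\int\big(h(\bm q+\bm g,y)-h(\bm q,y)\big)\Lambda(\dd\bm g)
\]
in the interior, and $A_j$ is continuous and increases only when $Q_j=0$. Dynkin's formula at time $\tau\wedge\zeta$, together with $\Lambda=\mathcal F(\Lambda)$, gives
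\begin{equation}
\label{eq:dynkin}
\Lambda\big(h(\cdot,0)\big)-\nu\E h(\bm0,Y)
=\Gamma(\mathcal Lh-\kappa h)+\nu\sum_{j=1}^k\E\int_0^{\tau\wedge\zeta}(\partial_j-\partial_y)h\ \dd A_j .
\end{equation}
This is valid if $h$ and its first two derivatives are bounded, because $|\Gamma|\le1$ and $|\bm A(\tau\wedge\zeta)|\le Y$. For $\eps>0$, it is also valid if they are bounded by a polynomial in $\bm q$, because then $\kappa>0$ and $\Lambda$ has all moments.

\begin{lemma}
\label{lem:identities}
For all parameters and $\theta>0$,
\begin{align}
\big(\psi_i(\theta)-\kappa\big)\big(1-\Gamma(e^{-\theta q_i})\big)&=\tfrac12\sigma_i^2\theta^2+d_i\theta-\eps,\label{eq:fact-i}\\
\big(\psi_+(\theta)-\kappa\big)\big(1-\Gamma(e^{-\theta(y+|\bm q|)})\big)&=\chi(\theta)-\delta\theta-\eps.\label{eq:fact-sum}
\end{align}
If $\kappa>0$, then
\begin{equation}
\label{eq:roots}
\tfrac12\sigma_i^2\Phi_i^2+d_i\Phi_i=\eps,\qquad\psi_+(\widehat\Phi)=\kappa.
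\end{equation}
If $\eps>0$ and $\rho=1-|\Gamma|$, then
\begin{equation}
\label{eq:moments}
\rho b_i\ge d_i,\qquad
\rho\Lambda(g_i^2)+2b_i\Gamma(q_i)\le\sigma_i^2,\qquad
b_i\Gamma(q_i^2)\le\Gamma(q_i)\big(\sigma_i^2+\Lambda(g_i^2)\big).
\end{equation}
\end{lemma}

\begin{proof}
With $h=e^{-\theta q_i}$, equation \eqref{eq:dynkin} reads
\[
\Lambda(e^{-\theta g_i})-\nu=(\psi_i(\theta)-\kappa)\,\Gamma(e^{-\theta q_i})-\theta a_i .
\]
Its left side equals $\psi_i(\theta)-\kappa-\frac12\sigma_i^2\theta^2-m_i\theta+\eps$, which gives \eqref{eq:fact-i}. With $h=e^{-\theta(y+|\bm q|)}$ the boundary terms vanish, and the same calculation gives \eqref{eq:fact-sum}. The second factor in \eqref{eq:fact-sum} is positive, since $|\Gamma|\le1$ and $y>0$ almost everywhere under $\Gamma$. Evaluating the two identities at $\Phi_i$ and $\widehat\Phi$ gives \eqref{eq:roots}.

The choices $h=q_i$, $q_i^2$ and $q_i^3$ give, respectively,
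\begin{align*}
\rho b_i&=d_i+\kappa\Gamma(q_i),\\
\rho\Lambda(g_i^2)+\kappa\Gamma(q_i^2)&=\sigma_i^2|\Gamma|-2b_i\Gamma(q_i),\\
\rho\Lambda(g_i^3)+\kappa\Gamma(q_i^3)&=3\Gamma(q_i)\big(\sigma_i^2+\Lambda(g_i^2)\big)-3b_i\Gamma(q_i^2).
\end{align*}
Dropping nonnegative terms yields \eqref{eq:moments}.
\end{proof}

\subsection{Balanced points}

From now on, a star marks a quantity evaluated at $(\bm m^*,0)$ for a given $\bm m^*\in\HH$.

\begin{lemma}
\label{lem:balanced}
Let $\bm m^*$ be balanced.
\begin{enumerate}[label=(\alph*)]
\item If $\sigma>\sigma_*$, then $b_i^*>0$ and $\Gamma^*(q_i)=\sigma_i^2/(2b_i^*)$ for all $i$, and $0<\Gamma^*(y)<\infty$.
\item If $\sigma\le\sigma_*$, then $\kappa+v=o(\Phi_i)$ for all $i$ as $(\bm m,\eps)\to(\bm m^*,0)$ with $\kappa>0$.
\item At $\bm m=\bm m^*$, we have $\Phi_i\sim\sqrt{2\eps}/\varsigma_i$ as $\eps\downarrow0$, where $\varsigma_i=\sigma b_i^*/b_+^*$ in case (a) and $\varsigma_i=\sigma_i$ in case (b). In both cases $\varsigma_i\ge\sigma_i$.
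\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:fact-i}, $\psi_i^*$ is positive on $(0,\infty)$, so $b_i^*\ge0$. Let $(\bm m,\eps)\to(\bm m^*,0)$ with $\kappa>0$. Then $d_i\to0$, so $\Phi_i\to0$ by \eqref{eq:roots}. For fixed $\theta>0$, convexity eventually gives $\kappa/\Phi_i\le\psi_i(\theta)/\theta$, and the right side tends to $\psi_i^*(\theta)/\theta$. Hence
\begin{equation}
\label{eq:limsup}
\limsup\kappa/\Phi_i\le b_i^*.
\end{equation}
Along $\bm m=\bm m^*$ we have $\Lambda\le\Lambda^*$, so $\kappa/\Phi_i\ge b_i\ge b_i^*$. There $\kappa/\Phi_i\to b_i^*$. The same argument with $\psi_+$ gives $\kappa/\widehat\Phi\to b_+^*$, and $\widehat\Phi\sim\sqrt{2\eps}/\sigma$ by \eqref{eq:pooled}. Along $\bm m=\bm m^*$ we also have $d_i=a_i^*-a_i\ge0$. Thus $0\le d_i\le v$ by \eqref{eq:basic}, and $\Phi_i\le\sqrt{2\eps}/\sigma_i$ by \eqref{eq:roots}.

Suppose first that $b_+^*>0$. Divide \eqref{eq:fact-sum} at $(\bm m^*,0)$ by $\theta^2$ and let $\theta\downarrow0$. This gives $|\Gamma^*|=1$ and $\Gamma^*(y+|\bm q|)=\sigma^2/(2b_+^*)$. In particular $\Gamma^*(q_i)$ is finite, and the same limit in \eqref{eq:fact-i} gives $b_i^*\Gamma^*(q_i)=\sigma_i^2/2$. As $\Gamma^*(y)>0$, the Cauchy--Schwarz inequality yields
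\[
\sigma^2>b_+^*\sum_{i=1}^k\frac{\sigma_i^2}{b_i^*}\ge\sigma_*^2 .
\]
Moreover, $\Phi_i\sim\widehat\Phi\,b_+^*/b_i^*$ along $\bm m=\bm m^*$.

Suppose instead that $b_+^*=0$, so that every $b_i^*=0$. Then $\kappa=o(\Phi_i)$ by \eqref{eq:limsup}. Letting $r\to\infty$ in \eqref{eq:v-bound} shows that $v=o(\Phi_i)$. Along $\bm m=\bm m^*$, equation \eqref{eq:roots} and $0\le d_i\le v$ now give $\Phi_i\sim\sqrt{2\eps}/\sigma_i$. Comparison with the pooled queue gives $\sum_i1/\Phi_i\ge1/\widehat\Phi$, and so $\sigma_*\ge\sigma$.

Therefore $b_+^*>0$ if and only if $\sigma>\sigma_*$, and all the assertions follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:critical}]
Fix $y>0$. The function $t\mapsto\Prob(W_i(0,nt)>y\sqrt n)$ is nondecreasing. Its integral against $\lambda e^{-\lambda t}\dd t$ is $\exp(-\Phi_iy\sqrt n)$, with $\eps=\lambda/n$. By Lemma~\ref{lem:balanced}(c), this tends to $\exp(-y\sqrt{2\lambda}/\varsigma_i)$, which is the same transform of $t\mapsto\Prob(\varsigma_i\sqrt t\,|\mathcal N|>y)$. The continuity theorem for Laplace transforms completes the proof.
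\end{proof}

\subsection{Persistence of the negative drift}

Call stack $i$ \emph{regular} at $\bm m^*\in\HH$ if there is a finite constant $C$ such that
\[
b_i\ge1/C\qquad\text{and}\qquad\Lambda(g_i^2)\le C
\]
for all $\bm m\in\R^k$ near $\bm m^*$ and all small $\eps>0$. By monotone convergence, the bounds then hold at $\eps=0$ as well. The next lemma is the central step.

\begin{lemma}
\label{lem:regular}
If $\sigma>\sigma_*$, then at every $\bm m^*\in\HH$ some stack is regular.
\end{lemma}

\begin{proof}
Throughout, $\eps>0$. Suppose first that $\bm m^*$ is not balanced. Since $\sum_id_i^*=0$, some $d_i^*$ is positive, and $d_i\ge d_i^*/2$ near $(\bm m^*,0)$. The first inequality in \eqref{eq:moments}, with $\rho\le1$ and $b_i\le m_i$, gives $b_i\ge d_i^*/2$ and $\rho\ge d_i^*/(2m_i)$. The second gives $\Lambda(g_i^2)\le\sigma_i^2/\rho$. Hence stack $i$ is regular.

Now let $\bm m^*$ be balanced, so that Lemma~\ref{lem:balanced}(a) applies. Choose $i$ to minimize $\Gamma^*(q_j)/b_j^*$ over $j$, and put
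\[
w=\frac{\Gamma^*(q_i)}{b_i^*}=\frac{\sigma_i^2}{2(b_i^*)^2},\qquad
\alpha=\frac1{k\max_jb_j^*},\qquad w'=w+\alpha\Gamma^*(y)>w.
\]
Fix $\eta\in(0,1/2)$ so small that
\begin{equation}
\label{eq:eta}
w_\eta:=\frac{1-\eta}{1+\eta}\,w'-\eta>\frac{1+2\eta}{(1-\eta)^2}\,w .
\end{equation}
We first bound $\Lambda(g_i^2)$ near $(\bm m^*,0)$ under the provisional hypothesis
\begin{equation}
\label{eq:hyp}
b_i\ge(1-\eta)b_i^*,
\end{equation}
and then remove that hypothesis.

\smallskip
\emph{Step 1: an upper bound on $\Gamma(q_i^2)$.} Under \eqref{eq:hyp}, we have $\Lambda(g_i)\le m_i$, and \eqref{eq:moments} gives
\begin{equation}
\label{eq:upper}
\Gamma(q_i)\le\frac{\sigma_i^2}{2b_i}\le\frac{\sigma_i^2}{b_i^*},\qquad
\Gamma(q_i^2)\le\frac{w}{(1-\eta)^2}\big(\sigma_i^2+\Lambda(g_i^2)\big).
\end{equation}

\smallskip
\emph{Step 2: a lower bound on $\Gamma(q_i^2)$.} After a large jump of $Q_i$, the other stacks must supply the rest of the batch. We construct a test function that measures how long this takes. By monotone convergence and Lemma~\ref{lem:continuity}, there are $r<\infty$ and a bounded neighborhood $\mathcal V$ of $(\bm m^*,0)$ on which, for all $j$,
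\begin{align}
m_j-\Lambda(g_j;|\bm g|\le r)&\le(1+\eta)b_j^*,\label{eq:trunc1}\\
\Gamma\big(q_j/b_j^*+\alpha y;\ y+|\bm q|\le r\big)&\ge(1-\eta)w'.\label{eq:trunc2}
\end{align}
For a large constant $L$, and with all sums over $j\ne i$, define
\[
u_j=\exp\Big(-\frac{q_j/b_j^*+\alpha y}{L}\Big),\qquad
H=L\log\Big(1+\frac1\eta\sum_ju_j\Big),\qquad
\omega_j=\frac{u_j}{\eta+\sum_{l\ne i}u_l}.
\]
The function $H$ is bounded, nonnegative, independent of $q_i$, and nonincreasing in each variable. Its derivatives are
\[
\partial_jH=-\omega_j/b_j^*,\qquad\partial_yH=-\alpha\sum_j\omega_j,
\]
and its second derivatives are uniformly $O(1/L)$. For $L$ large enough, it has the following three properties on $\mathcal V$.

First, if $q_j=0$ with $j\ne i$, then $\omega_j$ is the largest weight. The choice of $\alpha$ then gives
\begin{equation}
\label{eq:H1}
(\partial_j-\partial_y)H\le0.
\end{equation}

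Second, jumps with $|\bm g|>r$ contribute a nonpositive amount to $\mathcal LH$. Apply Taylor's formula to the other jumps, and use \eqref{eq:trunc1} and $\sum_j\omega_j\le1$. This gives
\begin{equation}
\label{eq:H2}
\mathcal LH\le\sum_j\omega_j\frac{m_j-\Lambda(g_j;|\bm g|\le r)}{b_j^*}+O\Big(\frac{1+r^2}L\Big)\le1+2\eta .
\end{equation}

Third, let $\bm g$ satisfy $g_j=0$ for some $j\ne i$. Then $\sum_j\omega_j(\bm g,0)\ge1/(1+\eta)$. Using in turn $|\Gamma|\le1$, the monotonicity of $H$, Taylor's formula and \eqref{eq:trunc2}, we obtain
\begin{align}
H(\bm g,0)-\Gamma\big(H(\bm q+\bm g,y)\big)
&\ge\Gamma\big(H(\bm g,0)-H(\bm q+\bm g,y);\ y+|\bm q|\le r\big)\notag\\
&\ge(1-\eta)w'\sum_j\omega_j(\bm g,0)-O(r^2/L)\ \ge\ w_\eta.\label{eq:H3}
\end{align}
By Proposition~\ref{prop:censoring}(iii), this applies to $\Lambda$-almost every $\bm g$ with $g_i>0$.

Fix such an $L$ and apply \eqref{eq:dynkin} to $h=q_i^2H$. The initial term vanishes. The boundary term for $j=i$ vanishes, and the others are nonpositive by \eqref{eq:H1}. Also,
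\[
\mathcal Lh=q_i^2\,\mathcal LH+(\sigma_i^2-2m_iq_i)H+\int(2q_ig_i+g_i^2)\,H(\bm q+\bm g,y)\,\Lambda(\dd\bm g).
\]
Drop the term $-\kappa\Gamma(h)$, move the term containing $g_i^2$ to the left, and use \eqref{eq:H2} and \eqref{eq:H3}. The result is
\begin{equation}
\label{eq:lower}
w_\eta\,\Lambda(g_i^2)\le(1+2\eta)\,\Gamma(q_i^2)+\|H\|_\infty\Big(\sigma_i^2+2\Gamma(q_i)\big(|m_i|+\Lambda(g_i)\big)\Big).
\end{equation}
Under \eqref{eq:hyp}, the last term is bounded on $\mathcal V$ by Step~1. Since $\Lambda(g_i^2)$ is finite for $\eps>0$, we may combine \eqref{eq:eta}, \eqref{eq:upper} and \eqref{eq:lower}. They give a constant $C$ such that $\Lambda(g_i^2)\le C$ at all points of $\mathcal V$ satisfying \eqref{eq:hyp}.

\smallskip
\emph{Step 3: removal of the hypothesis.} At such points, for every $r'>0$,
\[
b_i\ge m_i-\Lambda(g_i;g_i\le r')-C/r'.
\]
Fix $r'$ with $C/r'<\eta b_i^*/4$. As $(\bm m,\eps)\to(\bm m^*,0)$, the quantity $m_i-\Lambda(g_i;g_i\le r')$ converges to a limit that is at least $b_i^*$. Hence there are a ball $\mathcal B$ around $\bm m^*$ and $\eps_0>0$ such that, on $\mathcal B\times(0,\eps_0)\subset\mathcal V$, hypothesis \eqref{eq:hyp} implies $b_i\ge(1-\eta/2)b_i^*$. This set is connected and $b_i$ is continuous on it. At its points $(\bm m^*,\eps)$ we have $b_i\ge b_i^*$, because $\Lambda\le\Lambda^*$. Thus \eqref{eq:hyp} holds on the whole set, and stack $i$ is regular.
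\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:pooling}]
(i) At a stable point with $\eps=0$, equation \eqref{eq:roots} gives $d_i=-\sigma_i^2\Phi_i/2$. Since $\E W_i=1/\Phi_i$, the identity in \eqref{eq:conservation} follows from \eqref{eq:basic}. The inequality follows from $\sigma_*^2\le(\sum_i\sigma_i^2\Phi_i)(\sum_i1/\Phi_i)$.

\smallskip
(ii) Stable points satisfy $-\delta\le d_i\le0$ and $0\le a_i\le c$. Any sequence of them with $\delta\to0$ therefore has a convergent subsequence, and its limit is balanced by Lemma~\ref{lem:continuity}. Along that subsequence, Lemma~\ref{lem:balanced}(b) gives $v=o(\Phi_1)$, while $\Phi_1\le2\delta/\sigma_1^2$ by (i).

\smallskip
(iii) Let $\mathcal O_i\subset\HH$ be the set of points at which stack $i$ is regular. It is relatively open by definition. It contains no point with $m_i=0$, since $b_i\le m_i$. By Lemma~\ref{lem:regular}, these sets cover the simplex $\HH\cap\R_+^k$. Shrink them to closed sets $F_i\subset\mathcal O_i$ that still cover it. Then the face spanned by any set of vertices is covered by the corresponding sets $F_i$. The lemma of \citet{KKM1929} states that closed sets with this property have a common point. Hence $\mathcal O=\bigcap_i\mathcal O_i$ is nonempty and relatively open.

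Fix $\bm m^*\in\mathcal O$, and take $\eps=0$ and $\bm m$ near $\bm m^*$. If the system is unstable, then $\kappa=v=0$. Dividing \eqref{eq:fact-i} by $\theta$ and letting $\theta\downarrow0$ gives $d_i=b_i(1-|\Gamma|)\ge0$ for every $i$, so $\delta\le0$ by \eqref{eq:basic}. Thus the system is stable exactly when $\delta>0$. At $\bm m^*$ itself the $d_i$ are nonnegative with zero sum, so $\bm m^*$ is balanced.

Let $\bm m\to\bm m^*$ with $\delta>0$. Then $\kappa\to0$, and $\Lambda\to\Lambda^*$ in total variation with bounded second moments, so $b_i\to b_i^*>0$. The martingale $R_i(r)+b_ir$ has bounded variance rate, and Doob's inequality gives
\[
\E\big|A_i(\zeta)-b_i\zeta\big|\le\E\sup_{r\le\zeta}\big|R_i(r)+b_ir\big|=O(\kappa^{-1/2}).
\]
As $\kappa\zeta$ is standard exponential, $\kappa\bm W\to\mathcal E\bm b^*$ in distribution, with convergence of means. The second-moment bound also gives $\psi_+(\theta)=b_+\theta+O(\theta^2)$ uniformly. By \eqref{eq:roots} and \eqref{eq:pooled},
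\[
\kappa=\psi_+(\widehat\Phi)\sim2\delta\,b_+^*/\sigma^2 .
\]
This proves the limit with $f_i=b_i^*/b_+^*$. Lemma~\ref{lem:balanced}(c) gives $f_i\ge\sigma_i/\sigma$.

\smallskip
(iv) The lower bound follows from (i) and the comparison with the pooled queue. If $\sigma>\sigma_*$, the upper bound follows from (iii). For the other case we construct a suitable split; the construction is valid for all $\sigma$.

Fix $\delta>0$ and put $\pi_i=\sigma_i/\sigma_*$. For $\eps>0$, the map $\bm m\mapsto\bm a+(v-\delta)\bm\pi$ is bounded and continuous on $\R^k$, and its coordinates sum to $c-\delta$. By Brouwer's theorem it has a fixed point $\bm m^\eps$. There $d_i=\pi_i(v-\delta)$, so \eqref{eq:roots} gives
\begin{equation}
\label{eq:brouwer}
\tfrac12\sigma_i^2\Phi_i\ge\pi_i(\delta-v),\qquad i=1,\dots,k,
\end{equation}
at $(\bm m^\eps,\eps)$. Both $\Phi_i$ and $v$ are nondecreasing in the horizon rate, so \eqref{eq:brouwer} also holds at $(\bm m^\eps,\eps')$ for all $\eps'\ge\eps$. Let $\bm m$ be a limit point of $\bm m^\eps$ as $\eps\downarrow0$. For fixed $\eps'>0$, both sides are continuous in the drift, by Lemma~\ref{lem:continuity} and \eqref{eq:roots}. Hence \eqref{eq:brouwer} holds at $(\bm m,\eps')$ for every $\eps'>0$.

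By \eqref{eq:v-bound} with $r=0$, we have $v\le\sigma_0^2\Phi_i/2$. Thus \eqref{eq:brouwer} keeps each $\Phi_i$ bounded away from zero as $\eps'\downarrow0$. So $\bm m$ is stable, and \eqref{eq:brouwer} holds at $(\bm m,0)$, where $v<\delta$ by (i). Consequently
\[
\E|\bm W|\le\frac{\sigma_*^2}{2(\delta-v)}.
\]
When $\sigma\le\sigma_*$, part (ii) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
For $k=2$, the condition $\sigma>\sigma_*$ is $\sigma_0^2>2\sigma_1\sigma_2$, so the second claim follows from Theorem~\ref{thm:pooling}(iii). The proof of part (iv) gives stable points for every $\delta>0$. The proof of part (ii) shows that they accumulate on $\HH$, and that all such limits are balanced. It remains to exclude two balanced points $\bm m$ and $\bm m'=\bm m+(\beta,-\beta)$, with $\beta>0$, when $\sigma\le\sigma_*$.

Replace the input before time $0$ by $\bm X(t)=(t,t)$, with no batches. All later cuts are then finite. Let $\bm C(t)$ be $\bm X(t)$ minus the vectors $\bm W(\phi(u),u-)$ removed by the batches at times $u\le t$. By \eqref{eq:batch2} and \eqref{eq:loynes}, $W_i(s,t)=C_i(t)-\inf_{[s,t]}C_i$. At a batch epoch, therefore,
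\begin{equation}
\label{eq:backtrack}
C_i(t)=\inf_{[\phi(t),t)}C_i .
\end{equation}

We need a comparison similar to the stack monotonicity of \citet{Sheffield2016}. Suppose that two inputs have the same batches and differ by $(x(t),-x(t))$, where $x$ is nondecreasing and vanishes for $t\le0$. We claim that $C_1'\ge C_1$ at all times. Since $C_1'+C_2'=C_1+C_2$, this is equivalent to $C_2'\le C_2$. The inequality is preserved between batches. At a batch with cuts $\phi$ and $\phi'$, equation \eqref{eq:backtrack} gives $C_1'(t)\ge C_1(t)$ if $\phi'\ge\phi$, and $C_2'(t)\le C_2(t)$ if $\phi'\le\phi$. The claim follows by induction.

For integers $0\le j\le n$, let $\bm C^{(j)}$ use drift $\bm m'$ on $(0,j]$ and $\bm m$ afterwards, with common Brownian motions and batches. We estimate
\[
\Delta_n=\E C_1^{(n)}(n)-\E C_1^{(0)}(n)
\]
in two ways. At either balanced point, Lemma~\ref{lem:balanced}(b) and (c) give $\kappa+v=o(n^{-1/2})$ for $\eps=1/n$.

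Changing the input before time $0$ changes the amount that a batch at time $t>0$ removes from stack $1$ by at most $(Y-|\bm W(0,t-)|)^+$. With the original two-sided input, the mean removal rate equals the drift, because the point is balanced. Hence, for $j\in\{0,n\}$ and the corresponding drift,
\[
\big|\E C_1^{(j)}(n)\big|\le\nu\int_0^n\E\big(Y-|\bm W(0,t)|\big)^+\dd t\le e\,n\,v=o(\sqrt n).
\]
Thus $\Delta_n=o(\sqrt n)$.

Under drift $\bm m$, the batch epochs $t$ with $Y>|\bm W(0,t-)|$ form a renewal process. Let $S$ be the first of them, and let $M_n$ be their number in $[0,n]$. By \eqref{eq:basic}, $\E M_n\le e\,n\,\kappa=o(\sqrt n)$. Wald's identity gives $(1+\E M_n)\,\E(S\wedge n)\ge n$, so $\E(S\wedge n)/\sqrt n\to\infty$.

By the comparison above, $C_1^{(j+1)}(n)\ge C_1^{(j)}(n)$. Suppose that $(j,j+1]$ contains no batch, and that every batch in $(j+1,n]$ satisfies $Y\le|\bm W(j+1,t-)|$. Then all batches up to time $n$ remove the same vectors in the two systems, and the difference equals $\beta$. Summing over $j$,
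\[
\Delta_n\ge\beta e^{-\nu}\sum_{j=0}^{n-1}\Prob(S>n-j-1)\ge\beta e^{-\nu}\,\E(S\wedge n).
\]
This contradicts $\Delta_n=o(\sqrt n)$.
\end{proof}

\end{document}
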